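\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mdframed,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\allowdisplaybreaks

\begin{document}
\title{Online Learning for Safe Overbooking\\ in Serverless Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider function placement with unknown costs and unknown, independent demands, when each node may be overloaded with probability at most $\delta$ in each time slot. Against an oracle that leaves room for $h\ge1$ more functions on each node, we prove that the optimal regret over $T$ slots is $\sqrt T+\min(T,\delta^{-1/(\lfloor h\rfloor+1)})$, up to logarithms and factors polynomial in the network size. It is linear if $h<1$. In particular, room for one function suffices to obtain $\tilde O(\sqrt T)$ regret while avoiding every overload with high probability. We also determine, up to universal constants, how much capacity must be wasted to certify a node whose functions have arbitrary sizes and arbitrary numbers of past observations. For $n$ functions of unit size, each observed $m\ge2$ times, the answer is $1+\sqrt{n/m}+\min(n,\ln(1/\delta)/\ln m)$.
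\end{abstract}

\section{Introduction}
Serverless platforms run many functions on each node, and most functions use far less than the resources they declare. Operators therefore overbook: the declared sizes on a node add up to more than its capacity. This lowers the cost of the network, but the functions disturb each other whenever their total demand exceeds the capacity. The probability $\delta$ of such an overload must be very small, although the distributions of the demands are unknown.

Huang, Combes, Araldo, Castel-Taleb and Jouaber~\cite{source} showed that a placement can be learned online with regret $\tilde O(\sqrt T)$ under constraints on the \emph{mean} loads. Their model explicitly tolerates overloads in individual slots, and a node whose mean load equals its capacity may be overloaded about half of the time. Constraining the overload probability looks much harder, since an event of probability $\delta$ is typically not seen during the first $1/\delta$ slots. This paper determines how much time and capacity are needed to learn under such a constraint.

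\paragraph*{Our Contribution}
We give two algorithms, each with a matching lower bound. The first learns a placement online and shows that spare capacity shortens learning in discrete steps. If the benchmark leaves room for $h\ge1$ functions per node, the learning time scales as $\delta^{-1/(\lfloor h\rfloor+1)}$, and this exponent is exact.

The second algorithm certifies a node from few observations. Suppose that function $j$ has size $b_j$ and was observed $m_j\ge2$ times. We prove that the smallest possible waste of capacity is, up to universal constants,
\[
\max_j b_j+\Big(\sum_j\frac{b_j^2}{m_j}\Big)^{1/2}
+\max_{D:\ \prod_{j\in D}m_j\le1/\delta}\ \sum_{j\in D}b_j .
\]
The middle term is the error made in estimating the mean load. The last term is the size of the largest set of functions whose unobserved peaks could coincide with probability $\delta$. The formula holds for all sizes and sample counts, with no regularity assumption on the distributions. We also treat functions observed only once, for which the answer is different.

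Section~\ref{s:related} discusses earlier work and Section~\ref{s:model} defines the problem. Section~\ref{s:algo} describes the algorithms, Section~\ref{s:analysis} states and proves the results, and Section~\ref{s:conclusion} concludes.

\section{Related Work}\label{s:related}
Overbooking has mostly been studied with known statistics. \cite{cohen} considers bin packing under chance constraints, \cite{kesidis} applies Chernoff bounds to microservices, and \cite{freund} obtains bounded loss with known show-up probabilities. Effective bandwidths~\cite{kelly} and the approximation of~\cite{ns} replace the overload probability by its Chernoff bound. For fixed $\delta$, this can waste a capacity of order $\sqrt n$ on a node with $n$ functions, even when the distributions are known. \cite{bs} protects a constraint against a number of simultaneous deviations of order $\sqrt{n\ln(1/\delta)}$.

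With unknown statistics, the scenario approach~\cite{cc} and sample approximation~\cite{la} need no independence, but use at least of order $1/\delta$ samples. \cite{bgk} combines independence with confidence sets to obtain safe approximations. \cite{duffield} and \cite{gt} analyze admission control based on measurements, \cite{feuerverger} studies empirical saddlepoint approximations, and \cite{hll} asks how much data is needed to estimate rare events for i.i.d.\ sums. \cite{dls} learns sums of independent variables in total variation, which controls probabilities only up to an additive error. To our knowledge, neither the minimax waste of capacity nor the optimal regret under overload constraints was known.

Several of our tools are borrowed. Stochastically shifted empirical distributions were used for auctions in~\cite{ghz}, and our treatment of the costs is the usual optimistic one for semi-bandits~\cite{kveton}. Lemma~\ref{l:quantile} combines exponential tilting with the Berry--Esseen inequality, a classical method~\cite{br,sakhanenko,fgl}. We need a version for quantiles that is uniform over the whole tail; for binomial distributions, a sharp one is in~\cite{zs}. A Gaussian approximation of the load would leave an error of order $\ln(1/\delta)$ that does not decrease with the amount of data. Our main lower bound uses moment matching, as in~\cite{wy,vinayak}.

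\section{Model and objectives}\label{s:model}
We first describe the system and its assumptions, then the oracle and the regret. Section~\ref{s:general} introduces functions with different sizes and histories.

\subsection{Model}
There are $N$ nodes, $K$ types of resources and $M$ functions. Node $i$ has a known capacity $\beta_{i,k}\ge0$ of resource $k$. At the start of slot $t\in[T]$, the controller selects a placement $p_t:[M]\to\{0,\dots,N\}$, where the fictitious node $0$ stands for rejection. If function $j$ is placed at node $i\ge1$, it uses $A_{i,j,k}(t)\in[0,1]$ units of resource $k$ and costs $C_{i,j}(t)\in[0,1]$, with mean $c_{i,j}$. A rejection costs $c_{0,j}=1$. At the end of the slot, the controller observes all the demands, and the costs of the pairs $(i,j)$ it has used. We assume that:
\begin{enumerate}
\item the pairs $(A(t),C(t))$ are i.i.d.\ over $t$, with an unknown distribution;
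\item for all $i,k$, the demands $(A_{i,j,k}(t))_{j\in[M]}$ are independent.
\end{enumerate}

\subsection{Assumptions}
The feedback and the fictitious node are as in~\cite{source}. In that work one function arrives per slot and loads are averaged over time. Here the functions run concurrently, so that overloads can be defined. An idle function has zero demand, and one unit of capacity is room for one function at its peak.

Within a slot, the costs may be arbitrarily correlated, and so may the demands of one function for different resources. Some independence across functions is necessary. If all of them could peak together with probability $2\delta$, this would go unnoticed for order $1/\delta$ slots.

\subsection{Optimal static policy}
Fix $\delta\in(0,1/8]$ and let $L=\ln(1/\delta)$. The capacity required by a random load $S$ is
\[
q(S)=\min\{y:\PP(S>y)\le\delta\}.
\]
Placement $p$ has mean cost $f(p)=\sum_jc_{p(j),j}$ and loads $S_{i,k}(p)=\sum_{j:p(j)=i}A_{i,j,k}(1)$. For $h\ge0$, let $\mathcal P_h$ be the set of placements such that
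\[
q(S_{i,k}(p))+h\le\beta_{i,k}
\]
for all $k$ and all nodes $i\ge1$ that host a function. The placements in $\mathcal P_0$ are called \emph{safe}. The oracle with \emph{headroom} $h$ uses a placement $p^\star$ minimizing $f$ over $\mathcal P_h$.

\subsection{Regret minimization}
Fix $\gamma\in(0,1/4]$. An algorithm is safe if, for all distributions satisfying our assumptions,
\[
\PP(p_t\in\mathcal P_0\text{ for all }t\in[T])\ge1-\gamma.
\]
Its regret is $R_h(T)=\sum_{t=1}^T\E(f(p_t)-f(p^\star))$. We will see that the oracle must be given some headroom for the regret to be sublinear.

\subsection{Generalizing the model}\label{s:general}
Functions may differ widely in size, and many are rarely invoked. To measure the effect of this, consider one resource of one node, hosting a given set of $n$ functions. Their demands $X_j\in[0,b_j]$ are independent, the sizes $b_j>0$ are known, and the load is $S=\sum_jX_j$. We observe $m_j\ge1$ copies $X_{j,1},\dots,X_{j,m_j}$ of each $X_j$, all independent.

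A \emph{certificate with waste $h$} is a possibly randomized statistic $U$ such that, for all demand distributions,
\[
\PP\big(q(S)\le U\le q(S)+h\big)\ge0.9 .
\]
Let $h^\star$ be the infimum of the achievable wastes. We will express it through $b_{\max}=\max_jb_j$, $B=(\sum_jb_j^2/m_j)^{1/2}$ and
\begin{equation}\label{e:V}
V=\max\Big\{\sum_jb_jy_j:\ y\in[0,1]^n,\ \sum_jr_j(y_j)\le L\Big\},
\end{equation}
where $r_j(y)=y\ln m_j$ if $m_j\ge2$, and $r_j(y)=y^2$ if $m_j=1$. When all $m_j\ge2$, this is a fractional knapsack problem. Its value is then within $b_{\max}$ of the maximum over $D$ in the introduction.

\section{Proposed algorithms}\label{s:algo}
\subsection{Base algorithm}
\begin{figure}[ht]
\small
\begin{mdframed}
Set $d=\lfloor h\rfloor+1$, $\ell=\ln(4NMKT^2/\gamma)$ and
\[
m=\lceil1152M^4\ell\,\delta^{-1/d}\rceil .
\]
1. Reject all functions during the first $m$ slots. Let $\hat G_{i,j,k}(a)$ be the fraction of these slots with $A_{i,j,k}(t)>a$.

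2. Let $A^+_{i,j,k}\in[0,1]$ be independent random variables such that, for $a\in[0,1)$,
\[
\PP(A^+_{i,j,k}>a)=\min\Big\{1,\Big(\sqrt{\hat G_{i,j,k}(a)}+\sqrt{\ell/m}\Big)^2\Big\}.
\]
3. Let $\hat{\mathcal P}$ be the set of placements $p$ such that
\[
\PP\Big(\sum_{j:p(j)=i}A^+_{i,j,k}>\beta_{i,k}\Big)\le\delta\quad\forall i\ge1,\ k.
\]
4. In each slot $t>m$, select $p_t\in\hat{\mathcal P}$ minimizing $\sum_jc^-_{p(j),j}$. Here $c^-_{0,j}=1$ and
\[
c^-_{i,j}=\max\Big\{0,\hat c_{i,j}-\sqrt{\ell/(2n_{i,j})}\Big\},
\]
where $\hat c_{i,j}$ is the mean of the $n_{i,j}$ costs observed so far for $(i,j)$. Set $c^-_{i,j}=0$ if $n_{i,j}=0$.
\end{mdframed}
\caption{Base algorithm.}\label{f:base}
\end{figure}

The base algorithm is given in Figure~\ref{f:base}. Step 1 measures the demands. Step 2 inflates each empirical distribution, and in particular gives probability at least $\ell/m$ to a full peak. Step 3 convolves the inflated distributions, which allows it to assess events much rarer than $1/m$. Step 4 learns the costs among the placements that remain.

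Step 4 is a combinatorial problem, which is NP-hard even with known deterministic demands. Our guarantees for this algorithm concern regret and safety, and we make no claim on its running time.

\subsection{Few-sample algorithm}
The base algorithm adds a margin to every function, and so needs many observations of each. Figure~\ref{f:few} gives an estimator of $q(S)$ that avoids this. Let $\bar\Phi$ be the standard Gaussian tail, define $z$ by $\bar\Phi(z)=\delta$, and set $\zeta=z^2/2$. Note that $z\ge1$.

\begin{figure}[ht]
\small
\begin{mdframed}
1. Compute $V$ from \eqref{e:V}. Set $\Lambda=2V/L$ and
\[
J=\{j:b_j\le\Lambda\ln m_j\}.
\]
2. Compute the sample means $\bar X_j$ and, for $j\in J$, the unbiased sample variances $\hat v_j$.

3. Set $\hat\psi_j(\theta)=\theta\bar X_j$ for $j\notin J$, and for $j\in J$ set
\[
\hat\psi_j(\theta)=\ln\Big(\frac1{m_j}\sum_{s=1}^{m_j}e^{\theta X_{j,s}}\Big)+\frac{\theta^2\hat v_j}{2m_j}.
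\]
4. With $\hat\psi=\sum_j\hat\psi_j$, return
\[
\hat q=\min_{0<\theta\le1/(16\Lambda)}\frac{\hat\psi(\theta)+\zeta}{\theta}.
\]
\end{mdframed}
\caption{Few-sample algorithm.}\label{f:few}
\end{figure}

The estimator is an empirical effective bandwidth with three modifications.
\begin{enumerate}
\item It uses $\zeta$ in place of $L$, which removes the slack of the Chernoff bound.
\item The variance term in Step 3 cancels the leading bias of the logarithm, which would otherwise accumulate over the functions.
\item The set $J$ and the cap on $\theta$ limit the weight of peaks too rare to have been observed.
\end{enumerate}
The objective of Step 4 is convex in $1/\theta$, and one evaluation takes time $O(\sum_jm_j)$.

\section{Algorithm Analysis}\label{s:analysis}
\subsection{Theoretical Performance Guarantees}
We write $x\lesssim y$ if $x$ is at most a universal constant times $y$, and $x\asymp y$ if also $y\lesssim x$.

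\begin{theorem}\label{t:regret}
Let $d=\lfloor h\rfloor+1$, and let $m,\ell$ be as in Figure~\ref{f:base}.

(a) If $h\ge1$, the base algorithm is safe and
\[
R_h(T)\le M\min(T,m)+5M\sqrt{NT\ell}.
\]

(b) If $N\ge2$ and $M\ge d$, every safe algorithm has, on some instance,
\[
R_h(T)\gtrsim\sqrt T+\min(T,\delta^{-1/d}/d).
\]

(c) If $h<1$, every safe algorithm has $R_h(T)\ge3T/4$ on some instance.
\end{theorem}

For example, take $h=1$ and $\delta=\gamma/(NKT)$ with $T\ge2$. Then $m=\tilde O(\sqrt T)$, so the regret is $\tilde O(\sqrt T)$, the rate in $T$ obtained in~\cite{source} under mean constraints. By a union bound, with probability at least $1-2\gamma$ no node is overloaded in any slot.

The second theorem is sharp in all parameters at once. Let $\mu=\E S$ and $\hat\mu=\sum_j\bar X_j$.

\begin{theorem}\label{t:waste}
For all $n$, all sizes $b_j>0$, all counts $m_j\ge1$ and all $\delta\le1/8$,
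\[
h^\star\asymp b_{\max}+B+V.
\]
Moreover, for every $\ell\ge1$, the few-sample algorithm satisfies, with probability at least $1-e^{-\ell}$,
\begin{equation}\label{e:main}
|\hat q-q(S)-(\hat\mu-\mu)|\lesssim b_{\max}+(1+\ell/L)V.
\end{equation}
\end{theorem}

When $b_j=1$ and $m_j=m$ for all $j$, Theorem~\ref{t:waste} gives
\[
h^\star\asymp\begin{cases}
\min(n,\sqrt{nL})&\text{if }m=1,\\
1+\sqrt{n/m}+\min(n,L/\ln m)&\text{if }m\ge2.
\end{cases}
\]
Thus the second observation separates the effect of $n$ from that of $\delta$. For $m\ge2$, \eqref{e:main} shows that the error on the extreme quantile equals the error on the mean, up to a term bounded independently of $n$.

\subsection{Proof of Theorem~\ref{t:regret}}
Part (a) is immediate if $m\ge T$, so assume $m<T$.

\emph{Confidence bounds.} Let $H(u)$ be the fraction of $m$ independent uniform variables on $[0,1]$ that are smaller than $u$. Suppose that $H(u)=r/m$ and $|\sqrt{H(u)}-\sqrt u|>\sqrt{\ell/m}$ for some $u\in[0,1]$. Put $u_r^\pm=(\sqrt{r/m}\pm\sqrt{\ell/m})^2$. By monotonicity, either $u_r^+<1$ and $H(u_r^+)\le r/m$, or $r>\ell$ and $H(u_r^-)\ge r/m$. The Bernoulli relative entropy satisfies $\mathrm{kl}(x,y)\ge(\sqrt x-\sqrt y)^2$, so by Chernoff's bound each of these $2(m+1)$ events has probability at most $e^{-\ell}$.

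Let $G_{i,j,k}(a)=\PP(A_{i,j,k}(1)>a)$. By the quantile transform, outside an event of probability $2NMKTe^{-\ell}$,
\begin{equation}\label{e:band}
\Big|\sqrt{\hat G_{i,j,k}(a)}-\sqrt{G_{i,j,k}(a)}\Big|\le\sqrt{\ell/m}\quad\forall i,j,k,a.
\end{equation}
By Hoeffding's inequality, outside an event of probability $2NMTe^{-\ell}$, we have at all times
\begin{equation}\label{e:cost}
0\le c_{i,j}-c^-_{i,j}\le2\sqrt{\ell/(n_{i,j}+1)}\quad\forall i\ge1,\ j.
\end{equation}
Both hold with probability at least $1-\gamma/T$, and we work on this event.

\emph{Safety.} By \eqref{e:band}, each $A^+_{i,j,k}$ stochastically dominates $A_{i,j,k}(1)$. Domination is preserved by independent sums, so $\hat{\mathcal P}\subseteq\mathcal P_0$.

\emph{The oracle's placement is retained.} We show that $\mathcal P_h\subseteq\hat{\mathcal P}$. Fix a resource and a node hosting $1\le n\le M$ functions. Let $S$ be its load, $S^+$ its inflated load, and $q=q(S)$. It suffices to prove that $\PP(S^+>q+h)\le\delta$.

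Replace the terms of $S$ by independent copies, one at a time. This gives sums $S=S_0,S_1,\dots,S_n$ with the same distribution. Consecutive sums differ by at most $1$, and $S_n$ is independent of $S_0$. If $S_0>q+1$ and $S_n\le q$, then one of $S_1,\dots,S_n$ lies in $(q,q+1]$. Therefore
\[
\tfrac12\PP(S>q+1)\le n\big(\delta-\PP(S>q+1)\big),
\]
which gives
\begin{equation}\label{e:slack}
\PP(S>q+1)\le\Big(1-\frac1{3M}\Big)\delta.
\end{equation}

Let $\eta=1/(6M^2)$ and $\varepsilon=8\ell/(\eta m)$. By \eqref{e:band}, each inflated tail is at most
\[
\big(\sqrt G+2\sqrt{\ell/m}\big)^2\le(1+\eta)G+\varepsilon.
\]
Integrating over level sets, every nondecreasing $F\ge0$ satisfies $\E F(A^+)\le(1+\eta)\E F(A)+\varepsilon F(1)$. Apply this to the $n$ terms in turn. Setting $r$ terms to $1$ raises the sum by at most $r$, so
\[
\PP(S^+>q+h)\le(1+\eta)^n\sum_{r=0}^n\binom nr\varepsilon^r\,\PP(S>q+h-r).
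\]
The choice of $m$ ensures that $u:=M\varepsilon\le\delta^{1/d}/(24M)$. We bound the probability on the right by \eqref{e:slack} for $r=0$, by $\delta$ for $1\le r<d$, and by $1$ for $r\ge d$. This gives
\begin{align*}
\PP(S^+>q+h)&\le e^{\frac1{6M}}\Big[\Big(1-\frac1{3M}\Big)\delta+2u\delta+2u^d\Big]\\
&\le e^{\frac1{6M}}\Big(1-\frac1{6M}\Big)\delta\le\delta.
\end{align*}

\emph{Regret.} Since $p^\star\in\hat{\mathcal P}$, the regret of a slot $t>m$ is at most $\sum_j(c_{p_t(j),j}-c^-_{p_t(j),j})$. Let $n_{i,j}(T)$ be the final counts, whose sum is at most $MT$. By \eqref{e:cost} and the Cauchy--Schwarz inequality, these slots contribute at most
\[
\sum_{i,j}4\sqrt{\ell\,n_{i,j}(T)}\le4M\sqrt{NT\ell}.
\]
The first $m$ slots contribute at most $Mm$, and the failure event at most $M$. This proves (a).

\emph{Lower bounds.} In the following instances all capacities equal $h$, unspecified demands are $0$, and unspecified costs are $1$.

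For (b), give $d$ functions cost $0$ at node $1$. In instance $0$ their demands are zero, so the oracle places them all at node $1$. In instance $1$ their demands for one resource of this node are independent Bernoulli variables with mean $\rho=(2\delta)^{1/d}$. Placing them all at node $1$ is then unsafe, because $d>h$ and $\rho^d>\delta$.

If $t-1\le1/(2d\rho)$, instance $1$ produces only zero demands before slot $t$ with probability at least $1/2$. Hence, in instance $0$, a safe algorithm places all $d$ functions at node $1$ in slot $t$ with probability at most $2\gamma\le1/2$. Its regret is thus at least $\frac12\min(T,\delta^{-1/d}/(4d))$. The term $\sqrt T$ is the lower bound for two-armed Bernoulli bandits~\cite{auer}, applied to one function and two nodes. The larger of the two bounds gives (b).

For (c), give one function cost $0$ at node $1$ and a Bernoulli demand with mean $\rho$. If $\rho=\delta$, its quantile is $0$ and the oracle places it at node $1$. If $\rho>\delta$, this is unsafe because $h<1$, so a safe algorithm does it with probability at most $\gamma$ in each slot. That probability is continuous in $\rho$. Letting $\rho\downarrow\delta$ gives $R_h(T)\ge(1-\gamma)T$ at $\rho=\delta$. \qed

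\subsection{Quantiles and effective bandwidths}
We use the notation of Section~\ref{s:general}. Let $\psi_j(\theta)=\ln\E e^{\theta X_j}$ and $\psi=\sum_j\psi_j$. Under the tilted measure $d\PP_\theta=e^{\theta S-\psi(\theta)}d\PP$, the $X_j$ remain independent. Their means, variances and third central moments are $\psi_j'$, $\psi_j''$ and $\psi_j'''$. Hence $|\psi_j'''|\le b_j\psi_j''$, and
\begin{equation}\label{e:self}
\psi_j''(u)\ge e^{-b_j|u-\theta|}\psi_j''(\theta)\quad\forall u,\theta.
\end{equation}
Also,
\begin{equation}\label{e:der}
\frac{d}{d\theta}\frac{\psi(\theta)+\zeta}\theta=\frac{I(\theta)-\zeta}{\theta^2},
\end{equation}
where $I(\theta)=\theta\psi'(\theta)-\psi(\theta)=\int_0^\theta u\psi''(u)du$.

Let $Z$ be a standard Gaussian variable and define
\[
g(u)=e^{u^2/2}\bar\Phi(u)=\E(e^{-uZ};Z>0).
\]
On $[0,\infty)$, $g$ is decreasing, $ug(u)$ is increasing, and the usual bounds on Mills' ratio give $1/(\sqrt{2\pi}(1+u))\le g(u)\le1/2$. Since $\delta=e^{-\zeta}g(z)$ and $z\ge1$, it follows that $L/5\le\zeta\le L$.

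\begin{lemma}\label{l:quantile}
Let $q^\circ=\inf_{\theta>0}(\psi(\theta)+\zeta)/\theta$. Then
\[
q^\circ-20b_{\max}\le q(S)\le q^\circ+7b_{\max}.
\]
\end{lemma}

\begin{proof}
By scaling, assume $b_{\max}=1$. If $I<\zeta$ everywhere, then by \eqref{e:der} $q^\circ$ is the essential supremum of $S$. Letting $\theta\to\infty$ in $\E e^{\theta(S-q^\circ)}\ge e^{-\zeta}$ gives $\PP(S=q^\circ)\ge e^{-\zeta}>\delta$. So $q(S)=q^\circ$.

Otherwise fix $\theta>0$ with $I(\theta)=\zeta$. Then $q^\circ=\psi'(\theta)$ and $\tau^2:=\psi''(\theta)>0$. By \eqref{e:self}, $z^2=2I(\theta)$ is within a factor $e^\theta$ of $\theta^2\tau^2$. The monotonicity properties of $g$ then give
\begin{equation}\label{e:compare}
e^{-\theta/2}\le\frac{g(\theta\tau)}{g(z)}\le e^{\theta/2},\qquad
\frac1\tau\le\frac{\theta e^{\theta/2}}z.
\end{equation}
Let $Y=S-q^\circ$. For every $a$, a change of measure gives
\begin{equation}\label{e:tilt}
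e^\zeta\,\PP(Y>a)=\int_a^\infty\theta e^{-\theta y}\,\PP_\theta(a<Y\le y)\,dy.
\end{equation}
The Berry--Esseen inequality~\cite{shevtsova} bounds the distance between the distribution functions of $Y$ under $\PP_\theta$ and of $\tau Z$ by $0.56\,\tau^{-3}\sum_j\E_\theta|X_j-\E_\theta X_j|^3\le0.56/\tau$. So the probability in the integrand is within $1.12/\tau$ of $\PP(a<\tau Z\le y)$. Note also that
\[
\int_0^\infty\theta e^{-\theta y}\,\PP(0<\tau Z\le y)\,dy=g(\theta\tau).
\]

\emph{Upper bound.} Take $a=7$ and use $\PP(7<\tau Z\le y)\le\PP(0<\tau Z\le y-7)$. By \eqref{e:compare} and $1/z\le2\sqrt{2\pi}g(z)$,
\begin{align*}
e^\zeta\,\PP(Y>7)&\le e^{-7\theta}\big(g(\theta\tau)+1.12/\tau\big)\\
&\le e^{-7\theta}e^{\theta/2}(1+6\theta)g(z)\le g(z).
\end{align*}
Thus $\PP(Y>7)\le\delta$.

\emph{Lower bound if $\tau\ge6$.} The density of $\tau Z$ is at least $0.24/\tau$ on $[-6,-1]$, so this interval has mass at least $1.2/\tau$. For $y\ge-1$, we obtain
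\begin{align*}
\PP_\theta(-6<Y\le y)&\ge\PP(-1<\tau Z\le y)\\
&\ge e^{-1/(2\tau^2)}\PP(0<\tau Z\le y+1).
\end{align*}
By \eqref{e:compare} and \eqref{e:tilt}, $e^\zeta\PP(Y>-6)\ge e^{(\theta-1/\tau^2)/2}g(z)$. We have $1/\tau^2<\theta$: this is clear if $\theta\ge1$, and otherwise \eqref{e:compare} gives $1/\tau^2\le\theta e^{1/2}/6$. Thus $\PP(Y>-6)>\delta$.

\emph{Lower bound if $\tau<6$.} Choose $u\in[0,\theta]$ with $\psi'(u)=\max(q^\circ-10,\psi'(0))$. Since $|\psi'''|\le\psi''$,
\[
\psi''(u)\le\tau^2+\psi'(\theta)-\psi'(u)\le46.
\]
By Chebyshev's inequality, the event $|S-\psi'(u)|<10$ has $\PP_u$-probability at least $0.54$, and it implies $Y>-20$. If $u=0$, we are done. If $u>0$, it also implies $S<q^\circ$, and so
\[
d\PP/d\PP_u\ge e^{\psi(u)-uq^\circ}\ge e^{-\zeta}
\]
on this event. Thus $\PP(Y>-20)\ge0.54e^{-\zeta}>\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:waste}: upper bound}
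Divide all sizes and demands by $16\Lambda$. In these units $\Lambda=1/16$, $V=L/32$, Step 4 minimizes over $\theta\in(0,1]$, and
\begin{equation}\label{e:many}
m_j\ge e^{16b_j}\quad\forall j\in J.
\end{equation}
Let $\mu_j=\E X_j$ and $v_j=\Var X_j$, and define
\[
\sigma^2=\sum_{j\in J}e^{-b_j}v_j,\qquad
\hat\sigma^2=\sum_{j\in J}e^{-b_j}\hat v_j.
\]
We compare $\hat\psi(\theta)$ with $\psi(\theta)$ for all $\theta\in(0,1]$.

\emph{Functions outside $J$.} Set $y_j=0$ for $j\in J$. For $j\notin J$, set $y_j=1$ if $m_j\ge2$, and $y_j=\min(1,b_j/\Lambda)$ if $m_j=1$. In every case $b_jy_j\ge\Lambda r_j(y_j)$. If $r=\sum_jr_j(y_j)$ exceeded $L$, then by convexity $(L/r)y$ would be feasible in \eqref{e:V}, with value at least $\Lambda L=2V$. This is impossible, so $y$ is feasible. Hoeffding's lemma now gives
\begin{align}
0\le\sum_{j\notin J}\Big(\frac{\psi_j(\theta)}\theta-\mu_j\Big)
&\le\sum_{j\notin J}\min\Big(b_j,\frac{b_j^2}8\Big)\notag\\
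&\le\sum_jb_jy_j\le V.\label{e:out}
\end{align}

\emph{Bias.} Fix $j\in J$, let $u=\theta b_j$, and define
\[
w=\frac1{m_j}\sum_se^{\theta X_{j,s}-\psi_j(\theta)}-1.
\]
Then $\E w=0$, $e^{-u}\le1+w\le e^u$, and
\[
\hat\psi_j(\theta)-\psi_j(\theta)=\ln(1+w)+\theta^2\hat v_j/(2m_j).
\]
On $[0,b_j]$, the slope of $x\mapsto e^{\theta x-\psi_j(\theta)}$ is within a factor $e^u$ of $\theta$. So $\E w^2$ is within a factor $e^{2u}$ of $\theta^2v_j/m_j$. Moreover,
\[
\Big|\ln(1+w)-w+\frac{w^2}2\Big|=\Big|\int_0^w\frac{x^2\,dx}{1+x}\Big|\le\frac{ue^{2u}w^2}3.
\]
Taking expectations and using \eqref{e:many},
\begin{align}
|\E\hat\psi_j(\theta)-\psi_j(\theta)|
&\le\frac{\theta^2v_j}{m_j}\Big(\frac{e^{2u}-1}2+\frac{ue^{4u}}3\Big)\notag\\
&\le\frac{2\theta^3v_jb_je^{4b_j}}{m_j}\le\theta^3e^{-b_j}v_j.\label{e:bias}
\end{align}

\emph{Fluctuations.} Let $\Delta=\hat\psi-\E\hat\psi$. Then $\Delta(0)=0$, $\Delta'(0)=\hat\mu-\mu$ and $\Delta''(0)=\sum_{j\in J}(\hat v_j-v_j)$. By Taylor's formula,
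\begin{equation}\label{e:taylor}
|\Delta(\theta)/\theta-(\hat\mu-\mu)|\le\theta W,
\end{equation}
where $W=|\Delta''(0)|+\int_0^1|\Delta'''(u)|du$.

Let $F$ be any of the centered variables $\Delta''(0)$, $\hat\sigma^2-\sigma^2$, or $\Delta'''(u)$ with $u\in[0,1]$. It depends only on the samples of the functions in $J$. We claim that
\begin{equation}\label{e:lip}
|\partial F/\partial X_{j,s}|\lesssim e^{2b_j}/m_j.
\end{equation}
For the first two variables, this follows from $|\partial\hat v_j/\partial X_{j,s}|\le2b_j/m_j$. For the third, put weights $\omega_s\propto e^{uX_{j,s}}$, of sum $1$, on the samples of function $j$. Let $x_s$ be the deviation of $X_{j,s}$ from the weighted mean, and let $\kappa_2,\kappa_3$ be the weighted central moments. The derivative of $\ln\sum_{s'}e^{uX_{j,s'}}$ in $X_{j,s}$ is $u\omega_s$. Differentiating it three times in $u$ gives
\[
\frac{\partial\hat\psi_j'''(u)}{\partial X_{j,s}}
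=\omega_s\big[3(x_s^2-\kappa_2)+u(x_s^3-3x_s\kappa_2-\kappa_3)\big].
\]
Its absolute value is at most $(3b_j^2+5b_j^3)e^{b_j}/m_j$, which proves \eqref{e:lip}.

Reveal the samples one at a time and consider the Doob martingale of $F$. An $a$-Lipschitz function of $X_{j,s}$ has range at most $ab_j$ and variance at most $a^2v_j$. By \eqref{e:many} and \eqref{e:lip}, the increments are therefore $\lesssim1$, and their conditional variances have sum $\lesssim\sum_{j\in J}e^{4b_j}v_j/m_j\le\sigma^2$.

Freedman's inequality~\cite{freedman} states that a martingale with increments bounded by $a$ and total conditional variance at most $\nu^2$ deviates by $x$ with probability at most $2\exp(-x^2/(2\nu^2+2ax))$. Integrating this bound gives $(\E|F|^\ell)^{1/\ell}\lesssim\sigma\sqrt\ell+\ell$. By the inequalities of Minkowski and Markov, with probability at least $1-e^{-\ell}$,
\begin{equation}\label{e:good}
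W+|\hat\sigma^2-\sigma^2|\lesssim\sigma\sqrt\ell+\ell.
\end{equation}
We work on this event. It implies $\sigma^2\lesssim\hat\sigma^2+\ell$. Combining it with \eqref{e:out}, \eqref{e:bias} and \eqref{e:taylor}, we obtain for all $\theta\in(0,1]$
\begin{equation}\label{e:unif}
\Big|\frac{\hat\psi(\theta)-\psi(\theta)}\theta-(\hat\mu-\mu)\Big|\lesssim L+\ell+\theta^2\sigma^2.
\end{equation}

\emph{Comparing the minima.} The last term of \eqref{e:unif} may be large, but we only need it at two points. Let $\theta^\star$ minimize $(\psi(\theta)+\zeta)/\theta$ over $(0,1]$, with value $q_1$, and let $\hat\theta$ be the minimizer in Step 4.

By \eqref{e:self}, $\psi''\ge\sigma^2$ on $[0,1]$. Applying \eqref{e:self} to the empirical distributions and adding the variance correction gives $\hat\psi''\ge\hat\sigma^2$ on $[0,1]$. At a minimizer over $(0,1]$, the derivative \eqref{e:der} is nonpositive. Hence
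\[
(\theta^\star)^2\sigma^2\le2\zeta,\qquad\hat\theta^2\hat\sigma^2\le2\zeta.
\]
So $\theta^2\sigma^2\lesssim L+\ell$ at both points, and \eqref{e:unif} yields
\[
|\hat q-q_1-(\hat\mu-\mu)|\lesssim L+\ell.
\]
Since $\psi(\theta)/\theta$ is nondecreasing, $0\le q_1-q^\circ\le\zeta\le L$. We apply Lemma~\ref{l:quantile} and return to the original units, multiplying by $16\Lambda=32V/L$. This proves \eqref{e:main}.

Finally, Hoeffding's inequality gives $|\hat\mu-\mu|\le B\sqrt{\ell/2}$ with probability at least $1-2e^{-\ell}$. Take $\ell=4$. For a universal constant $C_0$, with probability at least $0.9$,
\[
|\hat q-q(S)|\le C_0(b_{\max}+B+V).
\]
Adding the right side to $\hat q$ gives a certificate with waste $2C_0(b_{\max}+B+V)$. \qed

\subsection{Proof of Theorem~\ref{t:waste}: lower bound}
Let $U$ be a certificate with waste $h$. Let $V_1$ and $V_2$ be the values of \eqref{e:V} restricted to the functions with $m_j=1$ and $m_j\ge2$ respectively, so that $V\le V_1+V_2$. In each construction, unspecified demands are zero.

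\emph{The largest function.} Let its demand be $b_{\max}$ times a Bernoulli variable with mean $\rho$. Then $q(S)=0$ if $\rho=\delta$, and $q(S)=b_{\max}$ if $\rho>\delta$. As $\rho\downarrow\delta$, the distribution of the samples converges in total variation. At $\rho=\delta$, the events $U\le h$ and $U\ge b_{\max}$ thus both have probability at least $0.9$. So $h\ge b_{\max}$.

\emph{The mean load.} Let $X_j=b_j(\xi_j+t_j)/2$, where $t_j\in[0,1]$ and $\xi_j$ has density $\varphi(x)=2\sin^2(\pi x)$ on $[0,1]$. Compare $t_j=0$ with $t_j=b_j/(2\pi m_jB)$ for all $j$. The two loads are translates of each other by $B/(4\pi)$. Since $\int((\sqrt\varphi)')^2=\pi^2$,
\[
\int\big(\sqrt{\varphi(x)}-\sqrt{\varphi(x-t)}\big)^2dx\le\pi^2t^2.
\]
The squared Hellinger distance is subadditive over independent samples, so here it is at most $\pi^2\sum_jm_jt_j^2=1/4$. The total variation distance is then at most $1/2$. The two intervals $[q(S),q(S)+h]$ must therefore intersect, and $h\ge B/(4\pi)$.

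\emph{Functions observed once.} In a first instance, each such $X_j$ is uniform on $\{0,b_j\}$. Let $\mu$ and $q$ be the mean and the quantile of its load. In a second, random instance, each such $X_j$ is a constant, drawn independently and uniformly from $\{0,b_j\}$. The samples have the same distribution in both cases. The second quantile is at most $\mu$ with probability at least $1/2$, so $\PP(U\le\mu+h)\ge0.45$. Also $\PP(U\ge q)\ge0.9$, and hence $h\ge q-\mu$.

Let $y$ attain $V_1$. In the first instance, the Gibbs variational inequality and the bound $\mathrm{kl}((1+x)/2,1/2)\le x^2$ give
\[
\psi_j(\theta)\ge\theta b_j(1+y_j/3)/2-y_j^2/9.
\]
As $\sum_jy_j^2/9\le L/9\le\zeta$, we have $q^\circ\ge\mu+V_1/6$. By Lemma~\ref{l:quantile}, $h\ge V_1/6-20b_{\max}$.

\emph{Functions observed at least twice.} With budget $L/9$ in place of $L$, the knapsack problem has value at least $V_2/9$, and it has an optimal solution with at most one fractional coordinate. So there is a set $D$ of such functions with
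\[
\sum_{j\in D}\ln m_j\le\frac L9,\qquad b_D:=\sum_{j\in D}b_j\ge\frac{V_2}9-b_{\max}.
\]
For $j\in D$, let $\rho_j=1/(64m_j^2)\ge m_j^{-8}$. Then $\prod_{j\in D}\rho_j>\delta$.

Markov's inequality for polynomials states that $\|P'\|_\infty\le2m_j^2\|P\|_\infty$ on $[0,1]$ if $P$ has degree at most $m_j$. On these polynomials, the functional $P\mapsto P(\rho_j)-P(0)$ thus has norm at most $1/32$. By the Hahn--Banach and Riesz theorems, it is integration against a signed measure $\nu_j^+-\nu_j^-$ on $[0,1]$ of total variation at most $1/32$. Taking $P=1$ shows that $\nu_j^+$ and $\nu_j^-$ have the same mass $a_j\le1/64$. Writing $[x]$ for the unit mass at $x$, the distributions
\[
\pi_j^0=\frac{[0]+\nu_j^+}{1+a_j},\qquad
\pi_j^1=\frac{[\rho_j]+\nu_j^-}{1+a_j}
\]
have the same moments up to order $m_j$.

For $j\in D$, let $X_j$ be $b_j$ times a Bernoulli variable. Under prior $0$ the Bernoulli means are drawn independently from the $\pi_j^0$, and under prior $1$ from the $\pi_j^1$. The probability of any sequence of $m_j$ samples is a polynomial of degree $m_j$ in the mean. Hence $U$ has the same distribution under both priors.

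Call $j$ exceptional if its mean is drawn from the part $\nu_j^\pm$. The exceptional functions have expected total size at most $b_D/64$, so their total size is at most $b_D/4$ with probability at least $15/16$. On this event, $q(S)\le b_D/4$ under prior $0$. Under prior $1$, the other functions of $D$ all peak together with probability at least $\prod_{j\in D}\rho_j>\delta$, so $q(S)\ge3b_D/4$.

The events $U\le b_D/4+h$ and $U\ge3b_D/4$ therefore both have probability at least $0.9\cdot15/16>1/2$. It follows that
\[
h\ge b_D/2\ge V_2/18-b_{\max}/2.
\]
Together, the four bounds give $h\gtrsim b_{\max}+B+V$. \qed

\section{Conclusion}\label{s:conclusion}
We have shown that function placement can be learned under a constraint on the overload probability, with far fewer than $1/\delta$ observations. A headroom of $h\ge1$ functions gives a learning time with exact exponent $1/(\lfloor h\rfloor+1)$ in $1/\delta$, while a smaller headroom forces linear regret. For a given node, the capacity lost to unknown demands is of order $b_{\max}+B+V$ for all sizes and sample counts. The results are theoretical: we have not run experiments, and we have optimized neither the constants nor the power of $M$ in Theorem~\ref{t:regret}. It remains open to find the best such power, to approximate the placement step efficiently, and to treat demands that are weakly dependent across functions.

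\begin{thebibliography}{99}
\bibitem{source} W.~Huang, R.~Combes, A.~Araldo, H.~Castel-Taleb, and B.~Jouaber, ``Online learning for function placement in serverless computing,'' in \emph{IEEE NetSoft}, 2025, arXiv:2410.13696.
\bibitem{cohen} M.~C. Cohen, P.~W. Keller, V.~Mirrokni, and M.~Zadimoghaddam, ``Overcommitment in cloud services: Bin packing with chance constraints,'' \emph{Management Science}, 2019.
\bibitem{kesidis} G.~Kesidis, ``Overbooking microservices in the cloud,'' arXiv:1901.09842, 2019.
\bibitem{freund} D.~Freund and J.~K. Zhao, ``Overbooking with bounded loss,'' arXiv:2204.11148, 2022.
\bibitem{kelly} F.~P. Kelly, ``Notes on effective bandwidths,'' in \emph{Stochastic Networks: Theory and Applications}. Oxford University Press, 1996.
\bibitem{ns} A.~Nemirovski and A.~Shapiro, ``Convex approximations of chance constrained programs,'' \emph{SIAM Journal on Optimization}, 2006.
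\bibitem{bs} D.~Bertsimas and M.~Sim, ``The price of robustness,'' \emph{Operations Research}, 2004.
\bibitem{cc} G.~C. Calafiore and M.~C. Campi, ``The scenario approach to robust control design,'' \emph{IEEE Transactions on Automatic Control}, 2006.
\bibitem{la} J.~Luedtke and S.~Ahmed, ``A sample approximation approach for optimization with probabilistic constraints,'' \emph{SIAM Journal on Optimization}, 2008.
\bibitem{bgk} D.~Bertsimas, V.~Gupta, and N.~Kallus, ``Data-driven robust optimization,'' \emph{Mathematical Programming}, 2018.
\bibitem{duffield} N.~G. Duffield, J.~T. Lewis, N.~O'Connell, R.~Russell, and F.~Toomey, ``Entropy of ATM traffic streams: A tool for estimating QoS parameters,'' \emph{IEEE Journal on Selected Areas in Communications}, 1995.
\bibitem{gt} M.~Grossglauser and D.~N.~C. Tse, ``A framework for robust measurement-based admission control,'' \emph{IEEE/ACM Transactions on Networking}, 1999.
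\bibitem{feuerverger} A.~Feuerverger, ``On the empirical saddlepoint approximation,'' \emph{Biometrika}, 1989.
\bibitem{hll} Z.~Huang, H.~Lam, and Z.~Liu, ``Propagation of input tail uncertainty in rare-event estimation: A light versus heavy tail dichotomy,'' arXiv preprint, 2024.
\bibitem{dls} A.~De, P.~M. Long, and R.~A. Servedio, ``Learning sums of independent random variables with sparse collective support,'' arXiv:1807.07013, 2018.
\bibitem{ghz} C.~Guo, Z.~Huang, and X.~Zhang, ``Settling the sample complexity of single-parameter revenue maximization,'' in \emph{STOC}, 2019.
\bibitem{kveton} B.~Kveton, Z.~Wen, A.~Ashkan, and C.~Szepesv\'ari, ``Tight regret bounds for stochastic combinatorial semi-bandits,'' in \emph{AISTATS}, 2015.
\bibitem{br} R.~R. Bahadur and R.~Ranga Rao, ``On deviations of the sample mean,'' \emph{Annals of Mathematical Statistics}, 1960.
\bibitem{sakhanenko} A.~I. Sakhanenko, ``Berry--Esseen type estimates for large deviation probabilities,'' \emph{Siberian Mathematical Journal}, 1991.
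\bibitem{fgl} X.~Fan, I.~Grama, and Q.~Liu, ``Sharp large deviation results for sums of independent random variables,'' \emph{Science China Mathematics}, 2015.
\bibitem{zs} A.~M. Zubkov and A.~A. Serov, ``A complete proof of universal inequalities for the distribution function of the binomial law,'' \emph{Theory of Probability and Its Applications}, 2013.
\bibitem{wy} Y.~Wu and P.~Yang, ``Chebyshev polynomials, moment matching, and optimal estimation of the unseen,'' \emph{Annals of Statistics}, 2019.
\bibitem{vinayak} R.~K. Vinayak, W.~Kong, G.~Valiant, and S.~Kakade, ``Maximum likelihood estimation for learning populations of parameters,'' in \emph{ICML}, 2019.
\bibitem{auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire, ``The nonstochastic multiarmed bandit problem,'' \emph{SIAM Journal on Computing}, 2002.
\bibitem{shevtsova} I.~G. Shevtsova, ``An improvement of convergence rate estimates in the Lyapunov theorem,'' \emph{Doklady Mathematics}, 2010.
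\bibitem{freedman} D.~A. Freedman, ``On tail probabilities for martingales,'' \emph{Annals of Probability}, 1975.
\end{thebibliography}
\end{document}
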